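# Sample Complexity of Robust Kernel Classification on Separated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust learning when the data are separated by a kernel classifier that has margin $1/\rho$ and is robust at radius $r$. Standard loss $O(\rho^2/n)$ is then attainable in every dimension. Bhattacharjee, Jha and Chaudhuri showed that for linear classifiers robustness costs a further factor of the dimension, and they left the kernel case open. We show that radial kernels behave differently. At radius $r$ itself, no algorithm beats random guessing from any finite sample, even in the plane. At $\ell_2$ radius $(1-\eta)r$, expected robust loss $(2\rho)^{\tilde O(1/\eta^2)}/n$ is attainable for every radial kernel, with no dependence on the dimension, the bandwidth, the radius or the diameter of the data. For the Laplace kernel we prove a lower bound of $\rho^{\Omega(1/\eta^2)}/n$ against all algorithms, so the exponent is optimal up to logarithms. On bounded data, dimension-free rates also hold in every $\ell_p$ norm and for neural tangent kernels. They fail for a simple product of Laplace and Gaussian kernels, which needs exponentially many samples. Our main tool is a quantitative unique continuation principle that requires no smoothness of the kernel.

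## 1 Introduction

Margin bounds explain why kernel methods generalize in high dimension. If a function of unit norm separates the classes with margin $1/\rho$, then $O(\rho^2/\epsilon)$ samples give error $\epsilon$. Many data sets are also well separated in the input space (Yang et al., 2020), so it is natural to suppose that the separating function keeps its sign on a ball of radius $r$ around each example. In this work, we ask whether a learner can recover this robustness from a number of samples that is still independent of the dimension $d$.

Bhattacharjee, Jha and Chaudhuri (2021), henceforth BJC, studied this question for linear classifiers. They proved a robust loss of $\Omega(d/n)$ on distributions of constant margin. They also gave a perceptron, for linear and kernel classifiers, whose loss is $O(1/n)$ when every *perturbed* point has a large margin. They suggested that kernels follow the linear pattern, and left a full treatment, including lower bounds, open.

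The obstacle is that a linear function which is positive on a ball has a margin on every smaller ball, while a nonlinear function need not. It can be large on the data and arbitrarily close to zero on most of the perturbation set. Estimating it accurately then says nothing about its sign at the points an adversary will choose.

For lower bounds, we show that this obstacle is real. For every nonconstant radial kernel, robust learning at radius $r$ is impossible, already for $d=2$ and constant $\rho$. We therefore allow a *tolerance* $\eta$ and evaluate the learner at radius $(1-\eta)r$. Tolerance is not enough in general: for a product of Laplace and Gaussian kernels, $\eta=1/4$ still requires $\Omega(2^d)$ samples.

For upper bounds, we show that tolerance is enough for every radial kernel. This is our main result. For each fixed $\eta>0$, the robust sample complexity in $\ell_2$ is $\mathrm{poly}(\rho)/\epsilon$, and the polynomial depends on nothing except $\eta$. The theorem covers the Gaussian, Laplace, Matérn and rational quadratic kernels at all bandwidths. We also determine the best possible degree of the polynomial up to logarithms.

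| Kernel | Learner's radius | Minimax expected robust loss |
|---|---|---|
| Any nonconstant radial kernel | $r$, any $\ell_p$ | $1/2$ (Theorem 3) |
| Laplace, high dimension | $(1-\eta)r$, $\ell_2$ | at least $\rho^{\Omega(1/\eta^2)}/n$ (Theorem 4) |
| Laplace $\times$ Gaussian | $3r/4$, $\ell_2$ | $\Omega(2^d/n)$ (Proposition 5) |
| Any radial kernel | $(1-\eta)r$, $\ell_2$ | at most $(2\rho)^{\tilde O(1/\eta^2)}/n$ (Theorem 6) |
| Radial or neural, bounded data | $(1-\eta)r$, any $\ell_p$ | $O(1/n)$, uniformly in $d$ (Theorem 7) |

Our results concern sample complexity. We do not claim that our algorithm is computationally efficient, and we have not optimized constants.

### 1.1 Related Work

Montasser et al. (2019) proved that classes of finite VC dimension are robustly learnable. Montasser (2026) and Hanneke and Shaeiri (2026) recently obtained sample complexity linear in the VC dimension. The signs of the functions in the unit ball of a nonconstant radial kernel's Hilbert space have infinite VC dimension, so these bounds do not apply here. Theorem 3 shows that they have no analog with $\rho^2$ in place of the VC dimension. Montasser et al. (2022) characterize robust learnability through a general graph parameter, but do not evaluate it for kernels. Attias and Hanneke (2023) robustly learn real-valued classes up to an additive error, which does not control signs where the target is small.

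Robust learning with tolerance was introduced by Ashtiani et al. (2023) and developed by Bhattacharjee et al. (2023) and Ashtiani et al. (2025). These results also assume finite VC dimension. Non-parametric methods are robustly consistent on separated data (Bhattacharjee and Chaudhuri, 2020), but rates obtained by covering the domain are exponential in $d$. Yadav et al. (2026) give a broad empirical study of the robustness of Gaussian and Laplace kernel machines.

Our analytic argument has a qualitative ancestor in probability. Lévy (1965) found that Brownian motion indexed by an infinite-dimensional Hilbert space is determined by its values on a ball. Berman (1980) proved the corresponding fact for isotropic Gaussian processes on the Hilbert sphere. Such statements fail in each finite dimension for rough kernels. Lemma 14 is a substitute that holds in all dimensions, with polynomial bounds, outside a small exceptional set. Our Laplace lower bound uses another idea of Lévy's, the invariance of Brownian motion under inversion.

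## 2 Preliminaries

We consider binary classification over $\mathbb R^d\times\{\pm1\}$. We write $|x|$ for the Euclidean norm and $B_p(x,r)$ for the closed $\ell_p$ ball, where $1\le p\le\infty$. Logarithms are natural.

### 2.1 Standard and Robust Loss

For a classifier $h$ and a distribution $\mathcal D$, the **robust loss** at radius $r$ is
$$\mathcal L_r(h,\mathcal D)=\Pr_{(x,y)\sim\mathcal D}\big[h(z)\ne y\text{ for some }z\in B_p(x,r)\big].$$
The **standard loss** is $\mathcal L_0$. A learning algorithm $A$ may be randomized, and its output $A_S$ on a sample $S$ may be any classifier.

### 2.2 Kernel classifiers

All our kernels are continuous and positive definite, with $K(x,x)=1$. We let $H$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|$, and put $\phi(x)=K(x,\cdot)$. Thus $f(x)=\langle f,\phi(x)\rangle$ for $f\in H$. The classifier given by $f$ is $\operatorname{sign}f$, with $\operatorname{sign}0=+1$.

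**Definition 1.** A kernel is **radial** if, for some probability measure $\mu$ on $[0,\infty)$,
$$K(x,x')=\int e^{-t|x-x'|^2}\,d\mu(t).$$
It is **neural** if $K(x,x')=\sum_{m\ge0}a_m\langle\hat x,\hat x'\rangle^m$, where $a_m\ge0$, $\sum_m a_m=1$ and $\hat x=(x,1)/\sqrt{1+|x|^2}$.

By Schoenberg (1938), the radial kernels are exactly the normalized continuous functions of $|x-x'|$ that are positive definite in every dimension. Neural kernels include the normalized tangent kernels of bias-free fully connected ReLU networks with input $(x,1)$; see Bietti and Mairal (2019).

### 2.3 Separated data and expected loss

**Definition 2.** Let $r>0$ and $\rho\ge1$. A function $f\in H$ with $\|f\|\le1$ **fits** $(x,y)$ if
$$yf(x)\ge1/\rho\qquad\text{and}\qquad\operatorname{sign}f=y\ \text{ on }B_p(x,r).$$
The family $\mathcal F^K_{r,\rho}$ consists of the distributions for which some $f$ fits almost every example. For $0\le\eta<1$, the **minimax expected robust loss** is
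$$\mathcal E_n(\eta)=\inf_A\ \sup_{\mathcal D\in\mathcal F^K_{r,\rho}}\ \mathbb E_{S\sim\mathcal D^n}\,\mathcal L_{(1-\eta)r}(A_S,\mathcal D).$$

The parameter $\rho$ plays the role of BJC's aspect ratio. A margin is required only at the unperturbed point. The kernel perceptron gives expected standard loss at most $\rho^2/(n+1)$ on this family (Freund and Schapire, 1999).

The definition asks one function to supply both the margin and the robustness. This is necessary: with two different functions, even the Gaussian kernel requires $\Omega(2^d)$ samples at constant tolerance (Appendix A.4).

## 3 Lower Bounds

We begin with the setting of BJC, in which the learner must match the radius of the target.

**Theorem 3.** *Let $K$ be a nonconstant radial kernel, and let $d\ge2$, $1\le p\le\infty$ and $r>0$. There is a $\rho_0$, depending only on $\mu$ and the Euclidean radius of $B_p(0,r)$, such that $\mathcal E_n(0)=1/2$ for all $\rho\ge\rho_0$ and all $n$.*

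Some tolerance is therefore needed. The next theorem gives the price of a small one.

**Theorem 4.** *Let $p=2$, $d\ge2$ and $K(x,x')=e^{-|x-x'|/r}$. There is an absolute constant $c>0$ such that, for $0<\eta\le10^{-4}$, $\rho\ge1/\eta$ and $n\ge1$,*
$$\mathcal E_n(\eta)\ \ge\ \frac1{32}\min\Big\{1,\ \frac{2^d}{n},\ \frac{\rho^{c/\eta^2}}{n}\Big\}.$$

For fixed $\eta$ and $\rho$, this bound stops growing once $d$ is large. For other kernels the exponential growth continues.

**Proposition 5.** *Let $p=2$, $d\ge2$ and $r=1$. Write $x=(x_1,\bar x)$ and let $K(x,x')=e^{-|x_1-x_1'|}e^{-|\bar x-\bar x'|^2}$. For an absolute constant $\rho$ and all $n\ge 1$, we have $\mathcal E_n(1/4)\ge\frac1{32}\min\{1,2^d/n\}$.*

### 3.1 Comparison with Bhattacharjee, Jha and Chaudhuri

The lower bound of BJC is proved for algorithms that return a linear classifier, and it tends to zero with $n$. Theorem 3 applies to all algorithms and does not decay.

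Their kernel upper bound depends on the *robust margin*, which is the margin over all perturbed points. Shrinking the radius does not give a robust margin that is bounded below in terms of $\rho$ and $\eta$. To see this, take two oppositely labeled points $x^\pm$ at Euclidean distance $3r$, and the Gaussian kernel $e^{-t|x-x'|^2}$. For large $t$, the function $(\phi(x^+)-\phi(x^-))/\sqrt2$ fits both points with $\rho=2$. Now let $Z$ be uniform on a fixed ball around $x^+$. The robust margin on that ball is at most $\|\mathbb E\phi(Z)\|$, which tends to zero as $t\to\infty$. Their bound diverges on these examples, while ours stays constant.

### 3.2 Intuition behind Theorems 3 and 4

We place $N$ pairs of points on opposite sides of a hyperplane, so that the two perturbation balls of each pair meet. The distribution uses one point from each pair. A learner that has not sampled a pair must guess the label of its overlap.

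It remains to realize all $2^N$ choices with a large margin. We use one fixed function that is large at every candidate point and nearly zero on every overlap. A small correction then sets the signs on the overlaps. The smaller the fixed function is there, the larger $N$ can be.

With no tolerance, a function that vanishes to third order on the hyperplane allows every $N$. With tolerance $\eta$, we place all the overlaps within $O(\sqrt\eta)$ of the origin, and compose Gaussian bumps with the inversion $z\mapsto z/|z|^2$. This gives size $\rho^{-\Omega(1/\eta^2)}$ on the overlaps. The proofs are in Appendix A.

## 4 Upper Bounds

Our algorithm combines a perceptron with a memory of exceptional examples. Put $\gamma=1/\rho$ and fix a step size $0<\tau\le\gamma/2$. Let $X\subseteq\mathbb R^d$ be a closed set known to contain the data; for our main theorem, $X=\mathbb R^d$. Given $f\in H$, the points that are **plausible** for the label $y$ are
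$$P^y(f)=\{x\in X:\ yf(x)\ge\gamma/2,\ \ yf\ge-\tau\text{ on }B_p(x,r)\}.$$
This definition allows $f$ to have the wrong sign at a perturbed point, provided it is small there. Given also a finite set $M$ of negative examples, let
$$P(f,M)=\{x'\in P^+(f):\ \|x'-x\|_p\ge2r\text{ for all }x\in M\}.$$
The classifier $h_{f,M}$ predicts $+1$ exactly on the union of the balls $B_p(x',(1-\eta)r)$ over $x'\in P(f,M)$.

> **Algorithm 1: Perceptron-with-Memory**
>
> Start with $f=0$ and $M=\emptyset$. Draw $k$ uniformly from $\{0,\dots,n\}$. For each of the first $k$ examples $(x,y)$:
>
> 1. If $x\notin P^y(f)$, make a *perceptron update*. Take $z=x$ if $yf(x)<\gamma/2$, and otherwise take $z\in B_p(x,r)$ with $yf(z)<-\tau$. Replace $f$ by the projection of $f+\tau y\phi(z)$ onto the unit ball of $H$. Empty $M$.
> 2. Otherwise, if $y=-1$ and some $x'\in P(f,M)$ has $\|x-x'\|_p\le2(1-\eta)r$, make a *memory update*: add $x$ to $M$.
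>
> Return $h_{f,M}$.

Step 1 modifies BJC's adversarial perceptron so that it ignores small violations. Converting a mistake bound into a robust learner is a known device (BJC; Montasser et al., 2021). The main work is to show that $M$ stays small.

We now state our main result.

**Theorem 6.** *There is an absolute constant $C$ such that the following holds for $p=2$. For every radial kernel, every $d\ge1$, $r>0$, $\rho\ge1$ and $0<\eta<1$, Algorithm 1 with a suitable $\tau=\tau(\rho,\eta)$ achieves*
$$\mathcal E_n(\eta)\ \le\ \frac{(2\rho)^{C\eta^{-2}\log^3(e/\eta)}}{n+1}.$$

By Theorem 4, the exponent cannot be improved beyond its logarithmic factor.

### 4.1 Intuition behind Theorem 6

A memory update produces two plausible points with opposite labels whose $r$-balls overlap. On the overlap we have $|f|\le\tau$, while at the two centers $|f|\ge\gamma/2$. If $f$ were analytic with controlled growth, this would be impossible for small $\tau$. However, the Hilbert space of the Laplace kernel contains all smooth compactly supported functions, so such pairs do occur.

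We show that there cannot be many of them. Join each center to its overlap by an arc. A radial kernel is analytic away from the diagonal, so the kernel between two *different* arcs is analytic in their parameters. In an average over $N$ arcs, the rough diagonal terms have total weight $1/N$. The average of $f$ over the arcs therefore obeys a unique continuation inequality, although $f$ itself does not.

In low dimension we keep the arcs apart by selecting distant centers. In high dimension we bend the arcs in nearly orthogonal directions. The second method takes over when $d$ is of order $\log N$, and up to that point the first method costs only a power of $N$. The proof is in Appendix B.

### 4.2 Generalization to Other Norms, Neural Kernels and Noisy Data

Let $\mathcal E_n^R(\eta)$ be defined as $\mathcal E_n(\eta)$, but restricted to distributions with $|x|\le R$ almost surely.

**Theorem 7.** *Let $K$ be radial or neural, and let $R,\rho\ge1$ and $0<\eta<1$.*

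1. *There is a finite $U$, depending only on $R,\rho,\eta$ and on $\mu$ or $(a_m)$, such that $\mathcal E_n^R(\eta)\le U/(n+1)$ for all $d$, all $r>0$ and all $1\le p\le\infty$.*
2. *For the Gaussian kernel $e^{-t|x-x'|^2}$, one can take $U=\rho^{2+o(1)}$ as $\rho\to\infty$ with $t,R,\eta$ fixed.*

For a fixed Gaussian kernel, the robust rate thus nearly matches the standard margin bound. In part 1, we do not claim that $U$ is polynomial in $\rho$.

Both theorems are proved by bounding the number of updates. The usual compression argument (David et al., 2016) then removes the assumption of separability.

**Corollary 8.** *In the setting of Theorem 6 or 7, let $U$ be the numerator of the bound. There is an algorithm $A$ such that, for every distribution $\mathcal D$ (with $|x|\le R$ in the case of Theorem 7),*
$$\mathbb E\,\mathcal L_{(1-\eta)r}(A_S,\mathcal D)\le\inf_{\|f\|\le1}\Pr_{\mathcal D}[f\text{ does not fit }(x,y)]+O\Big(\sqrt{U\log(n+1)/n}\Big).$$

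These results are proved in Appendix C.

## References

- N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68, 1950.
- H. Ashtiani, V. Pathak, R. Urner. Adversarially robust learning with tolerance. ALT, 2023.
- H. Ashtiani, V. Pathak, R. Urner. Simplifying adversarially robust PAC learning with tolerance. arXiv:2502.07232, 2025.
- I. Attias, S. Hanneke. Adversarially robust PAC learnability of real-valued functions. ICML, 2023.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- S. M. Berman. Isotropic Gaussian processes on the Hilbert sphere. *Ann. Probab.* 8, 1980.
- R. Bhattacharjee, K. Chaudhuri. When are non-parametric methods robust? ICML, 2020.
- R. Bhattacharjee, M. Hopkins, A. Kumar, H. Yu, K. Chaudhuri. Robust empirical risk minimization with tolerance. ALT, 2023.
- R. Bhattacharjee, S. Jha, K. Chaudhuri. Sample complexity of robust linear classification on separated data. ICML, 2021. arXiv:2012.10794.
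- A. Bietti, J. Mairal. On the inductive bias of neural tangent kernels. NeurIPS, 2019.
- O. David, S. Moran, A. Yehudayoff. Supervised learning through the lens of compression. NeurIPS, 2016.
- Y. Freund, R. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning* 37, 1999.
- S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- P. Lévy. *Processus stochastiques et mouvement brownien*, 2nd ed. Gauthier-Villars, 1965.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
- O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning with unknown perturbation sets. COLT, 2021.
- O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning: a generic minimax optimal learner and characterization. NeurIPS, 2022.
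- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. Math.* 39, 1938.
- R. K. Yadav, T. Ghosh, S. Ahir, P. Pandit, A. Bhagoji. Adversarial robustness of kernel machines: a comprehensive analysis. arXiv:2611.07474, 2026.
- Y.-Y. Yang, C. Rashtchian, H. Zhang, R. Salakhutdinov, K. Chaudhuri. A closer look at accuracy vs. robustness. NeurIPS, 2020.

## A Proofs of the Lower Bounds

### A.1 Tools

The first tool is the robust shattering argument of Montasser et al. (2019).

**Lemma 9.** *Let $N\ge2$, and let $x_i^\pm$, for $i\le N$, satisfy $\|x_i^+-x_i^-\|_p\le2(1-\eta)r$. Suppose that for each $\sigma\in\{\pm1\}^N$, some function fits all the examples $(x_i^{\sigma_i},\sigma_i)$. Then*
$$\mathcal E_n(\eta)\ge\tfrac12(1-1/N)^n\qquad\text{and}\qquad\mathcal E_n(\eta)\ge\tfrac1{16}\min\{1,N/n\}.$$

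*Proof.* Draw $\sigma$ uniformly, and give the $i$th example probability $w_i$. Conditional on index $i$ not being sampled, the learner's label at $(x_i^++x_i^-)/2$ is independent of $\sigma_i$. This midpoint lies in both balls of radius $(1-\eta)r$. Hence the expected robust loss is at least $\frac12\sum_iw_i(1-w_i)^n$.

Uniform weights give the first bound. For the second, take $w_i=1/\max\{N,2n\}$ for $i<N$ and put the remaining mass on $i=N$. Then $(1-w_i)^n\ge1/2$ for $i<N$. ∎

We also use the following fact (Aronszajn, 1950). If $K(z,z')-\langle\psi(z),\psi(z')\rangle$ is positive semidefinite, then $z\mapsto\langle w,\psi(z)\rangle$ belongs to $H$ and has norm at most $\|w\|$.

The Gaussian kernel $e^{-t|z-z'|^2}$ has the feature map
$$\phi_t(z)=e^{-t\sum_kz_k^2}\Big(\sqrt{(2t)^{|\alpha|}/\alpha!}\ z^\alpha\Big)_{\alpha\in\mathbb N^d},\tag{1}$$
where $|\alpha|=\sum_k\alpha_k$. So for a radial kernel, a compact interval $I\subset(0,\infty)$ and a polynomial $q=\sum q_\alpha z^\alpha$,
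$$\Big\|\,q(z)\int_Ie^{-t|z|^2}d\mu(t)\Big\|^2\le\int_I\sum_\alpha\frac{q_\alpha^2\,\alpha!}{(2t)^{|\alpha|}}\,d\mu(t).\tag{2}$$
Translations and rotations preserve the norm of $H$ when $K$ is radial.

### A.2 Proof of Theorem 3

A random constant classifier has expected loss $1/2$, so it suffices to prove the lower bound.

Choose a compact interval $I\subset(0,\infty)$ with $\mu(I)>0$, and put $g(z)=\int_Ie^{-t|z|^2}d\mu(t)>0$. Let $w$ be a point of $B_p(0,r)$ of largest Euclidean norm. Fix $N$, choose distinct points $c_1,\dots,c_N\in w^\perp$ with $|c_i|\le1$, and set $x_i^\pm=c_i\pm w$. Given $\sigma$, take a polynomial $q$ with $q(c_i)=\sigma_i$ for all $i$, and define
$$f_\lambda(z)=\big(\langle z,w\rangle^3+\lambda q(z)\big)g(z).$$
This function lies in $H$ by (2).

If $z\in B_p(x_i^{\sigma_i},r)$, then $|z-c_i-\sigma_iw|\le|w|$, and therefore
$$\sigma_i\langle z,w\rangle\ge|z-c_i|^2/2.$$
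We have $\sigma_iq>0$ in a neighborhood of $c_i$. On the rest of the ball, $\sigma_i\langle z,w\rangle^3$ is bounded away from zero. Hence, for all small $\lambda>0$ and every $i$, we have $\sigma_if_\lambda>0$ on the entire $i$th ball.

As $\lambda\to0$, the margin of $f_\lambda/\|f_\lambda\|$ at $x_i^{\sigma_i}$ tends to $|w|^6g(x_i^{\sigma_i})/\|f_0\|$. By (2), rotation invariance and $|x_i^\pm|^2\le1+|w|^2$, this limit is at least some $2/\rho_0>0$ that depends only on $\mu$ and $|w|$. Thus Lemma 9 applies for every $N$ when $\rho\ge\rho_0$. Let $N\to\infty$. ∎

### A.3 Proof of Theorem 4

Rescale so that $r=1$. Define
$$d\nu(t)=\frac{dt}{2\sqrt\pi\,t^{3/2}},\qquad d\mu(t)=e^{-1/(4t)}\,d\nu(t).$$
We use the classical identities $e^{-a}=\int e^{-ta^2}d\mu(t)$ and $a=\int(1-e^{-ta^2})\,d\nu(t)$, valid for $a\ge0$. For $T\ge1$, both $\mu[T,2T]$ and $\nu[T,2T]$ lie between $T^{-1/2}/8$ and $T^{-1/2}/6$.

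**The points.** Put $m=10^{-8}\eta^{-2}\ge1$ and $N=\min\{2^{d-1},\lfloor\rho^m\rfloor\}$. By a volume comparison, there are $c_1,\dots,c_N\in e_1^\perp$ with $|c_i|\le16\sqrt\eta$ and pairwise distances at least $8\sqrt\eta$. Set $x_i^\pm=c_i\pm(1-\eta)e_1$, and fix $\sigma$.

Every $z\in B_2(x_i^{\sigma_i},1)$ has $\sigma_iz_1\ge-\eta$. Call such a point *critical* if $\sigma_iz_1\le2\eta$. For a critical point, expanding $|z-x_i^{\sigma_i}|^2\le1$ gives $|z-c_i|^2\le6\eta$. Hence
$$|z-c_i|\le3\sqrt\eta,\qquad|z-c_j|\ge5\sqrt\eta\ \ (j\ne i),\qquad|z|\le19\sqrt\eta.\tag{3}$$

**The correction.** Put $T=\eta^{-1}\log(2N)$ and
$$g_\sigma(z)=\frac1N\sum_j(z_1+2\eta\sigma_j)\int_T^{2T}e^{-t|z-c_j|^2}d\mu(t).$$
By (2), each summand has norm at most 1, so $\|g_\sigma\|\le1$. At a noncritical point of the $i$th ball, every summand has sign $\sigma_i$. At a critical point, (3) gives
$$\sigma_ig_\sigma(z)\ge\frac\eta N\int_T^{2T}e^{-9t\eta}\big(1-3Ne^{-16t\eta}\big)d\mu(t)\ge\frac{\eta^2}8(2N)^{-20}\ge\rho^{-24m}.\tag{4}$$
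The second inequality uses $e^{-9t\eta}\ge(2N)^{-18}$, $3Ne^{-16t\eta}\le1/2$ and $\mu[T,2T]\ge\eta/(16N)$. The third uses $\rho\ge1/\eta\ge10^4$.

**The fixed function.** Write $z^*=z/|z|^2$ and put $T'=(\log\rho)/(2000\eta)\ge1$. Define $F(0)=0$ and
$$F(z)=|z|e^{-|z|}\int_{T'}^{2T'}\Big(e^{-t|z^*-e_1|^2}-e^{-t|z^*+e_1|^2}\Big)d\nu(t).$$

We first show that $\|F\|\le1$. Define a map into $L^2(\nu;\ell_2)$ by $\psi(0)=0$ and
$$\psi(z)=|z|\big(\phi_t(z^*)-\phi_t(0)\big)_{t>0}.$$
The identity for $\nu$, together with $|z^*-z'^*|=|z-z'|/(|z||z'|)$, gives
$$\langle\psi(z),\psi(z')\rangle=|z||z'|\big(|z^*|+|z'^*|-|z^*-z'^*|\big)=|z|+|z'|-|z-z'|=:\Lambda(z,z').$$
We have $K(z,z')=e^{-|z|}e^{-|z'|}e^{\Lambda(z,z')}$, and $e^\Lambda-\Lambda$ is positive semidefinite by the Schur product theorem. So Aronszajn's fact applies to $e^{-|z|}\psi(z)$. The function $F$ is the inner product of this map with $\mathbf 1_{[T',2T']}(t)\,(\phi_t(e_1)-\phi_t(-e_1))$. Therefore $\|F\|^2\le2\nu[T',2T']\le1$.

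Since $|z^*\mp e_1|=|z\mp e_1|/|z|$, the function $F$ is odd in $z_1$ and positive for $z_1>0$. At a critical point, (3) gives $|z^*\mp e_1|^2\ge1/(400\eta)$, so
$$|F(z)|\le e^{-T'/(400\eta)}=\rho^{-125m}.\tag{5}$$

At $x=x_i^+$ we have $0.999\le|x|^2\le1.03$. It follows that $|x|e^{-|x|}\ge0.36$, that $|x^*-e_1|^2\le258\eta$, and that $|x^*+e_1|^2-|x^*-e_1|^2\ge3$. Using $T'\le\rho\log\rho/2000$, we get
$$F(x_i^+)\ge\frac{e^{-516T'\eta}}{24\sqrt{T'}}\ge\frac{1.8\,\rho^{-0.758}}{\sqrt{\log\rho}}\ge\frac2\rho.\tag{6}$$

**Conclusion.** Let $f=(F+g_\sigma)/2$, so that $\|f\|\le1$. Both terms have sign $\sigma_i$ at the noncritical points of the $i$th ball. At the critical points, $f$ has sign $\sigma_i$ by (4) and (5). The centers are noncritical, so (6) and oddness give margin $1/\rho$ there. Lemma 9 now proves the theorem with $c=10^{-8}$. ∎

### A.4 Proof of Proposition 5

Choose $N=2^{d-1}$ points $c_i\in\mathbb R^{d-1}$ with $|c_i|\le6$ and pairwise distances at least 3. Set $x_i^\pm=(\pm3/4,c_i)$. Given $\sigma$, the Weierstrass theorem provides a polynomial $q$ with $\sigma_iq>0$ on $B_2(c_i,1)$ for every $i$.

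The space $H$ is the tensor product of the Sobolev space $H^1(\mathbb R)$ and a Gaussian space. Fix an odd function $g\in H^1(\mathbb R)$ that vanishes on $[-1/4,1/4]$, is nonnegative on $[0,\infty)$, and has $g(3/4)=1$. For $\lambda>0$, put
$$f(z)=\big(g(z_1)+\lambda e^{-|z_1|}q(\bar z)\big)e^{-|\bar z|^2}.$$
On $B_2(x_i^{\sigma_i},1)$ we have $\sigma_iz_1\ge-1/4$, and so $\sigma_if>0$. Also $\sigma_if(x_i^{\sigma_i})\ge e^{-36}$, and $\|f\|\le\|g\|+1$ for small $\lambda$. Normalize $f$ and apply Lemma 9. ∎

The same distributions justify the remark after Definition 2. For the Gaussian kernel, $z_1e^{-|z|^2}$ separates them with constant margin, and $q(\bar z)e^{-|z|^2}$ separates them robustly.

## B Proof of Theorem 6

Section B.1 reduces the theorem to bounding certain sequences of points. Section B.2 proves the averaging inequality, and Section B.3 constructs the complex domain on which we use it. Section B.4 proves unique continuation outside a small set, and Section B.5 combines these steps.

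### B.1 Counting updates

**Definition 10.** A **conflict** for $f$ is a pair $(x,x')\in P^-(f)\times P^+(f)$ with $\|x-x'\|_p\le2(1-\eta)r$. A **chain** is a sequence of conflicts $(x_j,x_j')$ such that $\|x_i-x_j'\|_p\ge2r$ whenever $i<j$.

For every conflict, $|f|\le\tau$ on $B_p(x,r)\cap B_p(x',r)$.

**Lemma 11.** *Suppose every chain for every $f$ with $\|f\|\le1$ has length at most $L$. Then Algorithm 1 makes at most $U=2\tau^{-2}(L+1)$ updates on any sequence of examples in $X$ that are fit by a single $f^*$. Consequently, on every $\mathcal D\in\mathcal F^K_{r,\rho}$ supported in $X$, its expected robust loss at radius $(1-\eta)r$ is at most $U/(n+1)$.*

*Proof.* At a perceptron update, $y(f^*-f)(z)\ge\tau$. Hence
$$\|f+\tau y\phi(z)-f^*\|^2\le\|f-f^*\|^2-\tau^2.$$
Projection does not increase the distance to $f^*$, so there are at most $\tau^{-2}$ perceptron updates. While $f$ is unchanged, the pairs $(x,x')$ found in step 2 form a chain. The total number of updates is therefore at most $\tau^{-2}+(\tau^{-2}+1)L\le U$.

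Next, suppose $(x,y)$ causes no update. If $y=-1$, then $B_p(x,(1-\eta)r)$ misses the positive region of $h_{f,M}$. If $y=+1$, then $x\in P^+(f)$, and the robustness of $f^*$ places $x$ farther than $2r$ from every point of $M$. So $x\in P(f,M)$. In both cases $h_{f,M}=y$ on $B_p(x,(1-\eta)r)$.

The expected robust loss after $k$ examples is thus at most the probability that example $k+1$ causes an update. These probabilities sum to at most $U$ over $k=0,\dots,n$. ∎

### B.2 Continuation by averaging

Let $\Omega\subset\mathbb C$ be compact and invariant under conjugation, with $[0,1]\subseteq\Omega$. Put
$$J=[1-\eta/2,\,1].$$
Let $\mathcal A(\Omega)$ be the set of functions that are continuous on $\Omega$ and holomorphic in its interior. We write $\|g\|_\Omega$ and $\|g\|_J$ for supremum norms. We say that $\Omega$ has **exponent** $\theta\in(0,1]$ if
$$|g(0)|\le\|g\|_\Omega^{1-\theta}\,\|g\|_J^\theta\qquad\text{for all }g\in\mathcal A(\Omega).$$

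Let $\Phi,\Phi'$ be continuous maps from $[0,1]$ to the unit ball of $H$. We call them **compatible** if $\langle\Phi(s),\Phi'(s')\rangle$ extends to a continuous function $G$ on $\Omega^2$ that satisfies $|G|\le1$ and belongs to $\mathcal A(\Omega)$ in each variable. Neither map is required to be smooth.

**Lemma 12.** *Let $\Omega$ have exponent $\theta$, let $0<\beta<1$, and put $\tau=\beta^{1/\theta}$. Suppose $\|f\|\le1$ and that $\Phi_1,\dots,\Phi_N$ are pairwise compatible, with*
$$\langle f,\Phi_i(0)\rangle\ge4\beta\qquad\text{and}\qquad|\langle f,\Phi_i(s)\rangle|\le\tau\ \text{ for }s\in J.$$
*Then $N\le\tau^{-2}/2$.*

*Proof.* Put $B=\beta/\tau\ge1$. Since $\beta^{1-\theta}B^\theta=1$, every $g\in\mathcal A(\Omega)$ satisfies
$$|g(0)|\le\beta\|g\|_\Omega+B\|g\|_J.$$
Give $C(\Omega)\times C(J)$ the norm $\beta\|g_1\|_\Omega+B\|g_2\|_J$, and extend the functional $(g,g|_J)\mapsto g(0)$ to this space by Hahn–Banach. Its second component is a measure $\nu$ on $J$, of total variation at most $B$, such that
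$$\Big|g(0)-\int g\,d\nu\Big|\le\beta\|g\|_\Omega\qquad\text{for all }g\in\mathcal A(\Omega).\tag{7}$$
Applying (7) to $\overline{g(\bar s)}$ shows that $\bar\nu$ has the same property. By averaging, we may take $\nu$ to be real.

Put $\Psi_i=\Phi_i(0)-\int\Phi_i\,d\nu$. Then $\|\Psi_i\|\le2B$ and $\langle f,\Psi_i\rangle\ge4\beta-B\tau=3\beta$.

For $i\ne j$, let $G$ be the extension given by compatibility. The function $s'\mapsto G(0,s')-\int G(s,s')\,d\nu(s)$ belongs to $\mathcal A(\Omega)$, and it is bounded by $\beta$ because of (7). Applying (7) to this function gives $|\langle\Psi_i,\Psi_j\rangle|\le\beta^2$. Therefore
$$9\beta^2\le\Big\|\frac1N\sum_i\Psi_i\Big\|^2\le\beta^2+\frac{4B^2}N,$$
which rearranges to the claim. ∎

### B.3 Constructing $\Omega$

For the rest of Appendix B, let $p=2$. The class of radial kernels is closed under rescaling, so we assume $r=1$. Set
$$\ell=\log(e/\eta),\qquad\varepsilon=\frac1{8\ell},\qquad\lambda=\frac\eta{2000},\qquad\delta=\frac{\sqrt\eta}2.$$
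Since $\sqrt\eta\,\ell\le2/\sqrt e$, we have $\sqrt\eta/10\le\varepsilon\le1/8$. Define
$$\Sigma=\{\zeta\in\mathbb C:\ \operatorname{Re}(\zeta+\lambda)\ge4\varepsilon|\zeta+\lambda|\},\qquad\Omega=\Big\{\frac\zeta{1+\zeta}:\zeta\in\Sigma\Big\}\cup\{1\}.$$
On $\Sigma$ we have $\operatorname{Re}\zeta\ge-\lambda$. Hence every $s\in\Omega$ satisfies $|s|\le1$ and $|1-s|\le1/(1-\lambda)$.

For $s\in\Omega$, let $h$ be either square root of $s(1-s)$, and put
$$\chi(s)=(1-\varepsilon)(\operatorname{Re}h)^2-(1+\varepsilon)\big((\operatorname{Im}h)^2+2(\operatorname{Im}s)^2\big).$$

**Lemma 13.** *The set $\Omega$ has exponent $\theta=10^{-9}\eta^2$. Every $s\in\Omega$ satisfies $\chi(s)\ge\varepsilon|s(1-s)|-3\lambda$. If also $|s|\ge|1-s|$, then $\chi(s)\ge0$.*

*Proof.* The sector $\Sigma$ has half-angle $\kappa\pi/2$, where $\kappa=\frac2\pi\arccos(4\varepsilon)\ge1-4\varepsilon$. Thus $1/\kappa\le1+1/\ell$. Consider the map
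$$\zeta(\omega)=-\lambda+\tfrac2\eta(\sin\omega)^\kappa.$$
It sends the strip $0\le\operatorname{Re}\omega\le\pi/2$ into $\Sigma$, and the interior of the strip into the interior of $\Sigma$. On the line $\operatorname{Re}\omega=\pi/2$, the value $\sin\omega$ is real and at least 1, so $\zeta/(1+\zeta)\in J$. Moreover $\zeta(\omega_0)=0$ at a real point $\omega_0$ with
$$\omega_0\ge\sin\omega_0=(\eta^2/4000)^{1/\kappa}\ge e^{-2}\,4000^{-2}\,\eta^2.$$
Hadamard's three lines theorem, applied to $g(\zeta/(1+\zeta))$, gives the exponent $2\omega_0/\pi\ge\theta$. Any smaller positive exponent is also valid, because $\|g\|_J\le\|g\|_\Omega$.

The claims about $\chi$ are immediate at $s=1$. Otherwise, write $\zeta=s/(1-s)$ and $u=\operatorname{Im}s$. We have
$$\operatorname{Re}(h^2)-2u^2=\operatorname{Re}\big(s(1-\bar s)\big)=|1-s|^2\operatorname{Re}\zeta,\qquad u^2\le|h|^2=|1-s|^2|\zeta|.$$
On $\Sigma$ we have $\operatorname{Re}\zeta\ge4\varepsilon|\zeta|-2\lambda$. It follows that
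$$\chi(s)=\operatorname{Re}(h^2)-2u^2-\varepsilon(|h|^2+2u^2)\ge|1-s|^2\big(\varepsilon|\zeta|-2\lambda\big).$$
Both claims follow, since $2|1-s|^2\le3$ and $\varepsilon\ge2\lambda$. ∎

### B.4 Unique continuation outside a small set

We now fix
$$\beta=\gamma/8,\qquad\tau=\beta^{1/\theta},\qquad N=\lceil\tau^{-2}\rceil,$$
$$d_0=1+32\varepsilon^{-2}\log(8N^2),\qquad N_0=3N(1+8/\delta)^{d_0}.$$

**Lemma 14.** *Let $K$ be radial and $\|f\|\le1$. Call $x$ exceptional if $f(x)\ge\gamma/2$ and there is an $x'$ with $|x-x'|\le2(1-\eta)$ such that $|f|\le\tau$ on $B_2(x,1)\cap B_2(x',1)$. Then the exceptional points can be covered by fewer than $N_0$ balls of radius $\delta$.*

*Proof.* Suppose not. Then we can greedily choose $\lceil N_0\rceil$ exceptional points $x_i$ with pairwise distances at least $\delta$. Let $x_i'$ be their partners, and put $v_i=(x_i'-x_i)/2$ and $m_i=x_i+v_i$.

We will select $N$ of the indices, together with vectors $\xi_i\perp v_i$ of length at most 1, and define
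$$\Phi_i(s)=\frac12\sum_\pm\phi\big(x_i+sv_i\pm\sqrt{s(1-s)}\,\xi_i\big).$$
Then $\langle f,\Phi_i(0)\rangle\ge4\beta$. For $s\in J$, each of the two points in this sum has squared distance at most
$$(1+\eta/2)^2(1-\eta)^2+\eta/2\le1$$
from both $x_i$ and $x_i'$. Hence $|\langle f,\Phi_i(s)\rangle|\le\tau$ on $J$. If the selected maps are pairwise compatible, this contradicts Lemma 12.

Fix $i\ne j$. For $s,s'\in\Omega$, and any $h,h'$ with $h^2=s(1-s)$ and $h'^2=s'(1-s')$, put
$$W=(x_i+sv_i+h\xi_i)-(x_j+s'v_j+h'\xi_j)\in\mathbb C^d.$$
We claim that $\Phi_i$ and $\Phi_j$ are compatible provided that, for all such choices,
$$|\operatorname{Re}W|\ge|\operatorname{Im}W|.\tag{8}$$
Let $G_t(s,s')$ be the average of $\exp(-t\sum_kW_k^2)$ over the four choices of sign for $h$ and $h'$. Only even powers of $h$ and $h'$ survive the averaging, so $G_t$ is entire in $(s,s')$. Condition (8) says that $\operatorname{Re}\sum_kW_k^2\ge0$, so $|G_t|\le1$ on $\Omega^2$. By dominated convergence and Morera's theorem, $G=\int G_t\,d\mu(t)$ is the required extension.

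It remains to arrange (8).

**Case 1: $d\le d_0$.** A ball of radius 4 contains at most $(1+8/\delta)^d$ of the points $x_i$. We can therefore select $N$ of them with pairwise distances at least 4. Take $\xi_i=0$. Since $|s|,|s'|\le1$, we get $|\operatorname{Re}W|\ge2\ge|\operatorname{Im}W|$.

**Case 2: $d>d_0$.** Join distinct indices $i,j$ by an edge if $|x_i-m_j|<\delta/2$ or $|x_j-m_i|<\delta/2$. Each $m_j$ is this close to at most one $x_i$, so the graph has average degree at most 2. By Turán's theorem it has an independent set of size $N$, which we select.

Choose the $\xi_i$ independently, each uniform on the unit sphere of $v_i^\perp$. For any fixed unit vector $b$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives
$$\Pr\big[|\langle\xi_i,b\rangle|>\varepsilon/4\big]\le2e^{-(d-1)\varepsilon^2/32}.$$
Let $V_{ij}=\operatorname{span}(x_i-x_j,v_i,v_j)$. Condition on $\xi_j$, and apply the cap bound to an orthonormal basis of $V_{ij}+\mathbb R\xi_j$, which has at most four elements. Since $8N^2e^{-(d-1)\varepsilon^2/32}<1$, there is an outcome in which, for all $i\ne j$, the projection of $\xi_i$ onto this space has length at most $\varepsilon/2$. Fix that outcome. For $w\in V_{ij}$ and real $a,a'$, expanding the square shows that
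$$|w+a\xi_i+a'\xi_j|^2\quad\text{lies between}\quad(1\pm\varepsilon)\big(|w|^2+a^2+a'^2\big).$$

Apply this to $\operatorname{Re}W$ and $\operatorname{Im}W$, and use
$$|(\operatorname{Im}s)v_i-(\operatorname{Im}s')v_j|^2\le2(\operatorname{Im}s)^2+2(\operatorname{Im}s')^2.$$
With $w=x_i+(\operatorname{Re}s)v_i-x_j-(\operatorname{Re}s')v_j$, we obtain
$$|\operatorname{Re}W|^2-|\operatorname{Im}W|^2\ge(1-\varepsilon)|w|^2+\chi(s)+\chi(s').\tag{9}$$

If $|s(1-s)|$ or $|s'(1-s')|$ is at least $6\lambda/\varepsilon$, then $\chi(s)+\chi(s')\ge0$ by Lemma 13. Otherwise, each of $s,s'$ is within $12\lambda/\varepsilon\le\delta/8$ of 0 or of 1, and there are two possibilities.

- If both are near 1, then $\chi(s),\chi(s')\ge0$ by Lemma 13.
- If at least one is near 0, then $w$ is within $\delta/4$ of one of $x_i-x_j$, $x_i-m_j$ and $m_i-x_j$. Each of these has length at least $\delta/2$, so $|w|\ge\delta/4$. The right side of (9) is then at least $\frac78\cdot\frac\eta{64}-6\lambda>0$.

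Thus (8) holds in every case. ∎

### B.5 Putting it all together

Consider a chain $(x_j,x_j')$ for some $f$ with $\|f\|\le1$. Each $x_j'$ is exceptional for $f$, and each $x_j$ is exceptional for $-f$. By Lemma 14, the indices split into at most $N_0^2$ groups such that, within each group, all $x_j$ lie in one ball $B_2(c,\delta)$ and all $x_j'$ lie in one ball $B_2(c',\delta)$.

For $i<j$ in the same group,
$$4\eta\le|x_i-x_j'|^2-|x_j-x_j'|^2=|x_i-c'|^2-|x_j-c'|^2-2\langle x_i-x_j,\,x_j'-c'\rangle.$$
The last term has absolute value at most $4\delta^2=\eta$. So $|x_j-c'|^2$ falls by at least $3\eta$ from each member of the group to the next. This quantity lies in $[0,25/4]$, and hence each group has at most $4/\eta$ members.

Lemma 11 now applies with $L=4N_0^2/\eta$. We have
$$\log N=O\big(\eta^{-2}\log(2\rho)\big),\qquad d_0=O(\ell^2\log N),\qquad\log N_0=O(\ell^3\log N).$$
Therefore $\log U=O(\eta^{-2}\ell^3\log(2\rho))$, with an absolute implied constant. ∎

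## C Proofs of the Generalizations

### C.1 Proof of Theorem 7, part 1

Run Algorithm 1 with $X=B_2(0,R)$. Choose $\delta\in(0,1)$ such that $|z-z'|\le\delta$ implies $\|\phi(z)-\phi(z')\|\le\gamma/4$. This choice can be made independently of $d$. For radial kernels it follows from continuity in $|z-z'|$. For neural kernels it follows because $z\mapsto\hat z$ is 1-Lipschitz and $\sum a_mt^m$ is continuous at $t=1$.

We first choose $\tau$ so that there are no conflicts in high dimension. Suppose $(x,x')$ is a conflict for some $f$ with $\|f\|\le1$, and put $v=(x-x')/2$. Since $f(x')-f(x)\ge\gamma$, we have $\delta/2\le|v|\le R$. Also $\|v\|_p\le(1-\eta)r$.

**The paths.** There are at least $d/2$ orthonormal vectors $\xi_i$ with
$$\|\xi_i\|_p\le\sqrt2\,\|v\|_p/|v|\le3r/\delta.$$
For $p\le2$, take the coordinate vectors. For $p>2$, take the normalized rows of a Hadamard matrix whose order is a power of two in $(d/2,d]$, padded with zeros, and use $\|v\|_p\ge d^{1/p-1/2}|v|$.

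Discard the vectors with $|\langle\xi_i,v\rangle|>|v|/2$. By Bessel's inequality there are at most three of them. For any two that remain, $\xi_i-\xi_j$ has distance at least 1 from the line $\mathbb Rv$. Put
$$h=\eta\delta/6,\qquad Z_i(s)=x'+sv+h\xi_i,\qquad\Phi_i(s)=\phi(Z_i(s)).$$
Then $f(Z_i(0))\ge\gamma/4$. For $s\in J$, the point $Z_i(s)$ is within $\ell_p$ distance $\eta r$ of $(x+x')/2$, so $|f(Z_i(s))|\le\tau$. For $i\ne j$ and all real $s,s'$, we have $|Z_i(s)-Z_j(s')|\ge h$.

**Compatibility.** Let $\Omega_b$ be the closed $b$-neighborhood of $[0,1]$ in $\mathbb C$. We claim that the $\Phi_i$ are pairwise compatible on $\Omega_b$, for some $b>0$ that depends only on $h$ and $R$.

For a radial kernel, take $b=h/(2R)$. Then $W=Z_i(s)-Z_j(s')$ satisfies (8), and $\int\exp(-t\sum_kW_k^2)\,d\mu(t)$ is the required extension.

For a neural kernel, write $z=Z_i(s)$ and $z'=Z_j(s')$, and let a dot denote the bilinear product. Consider
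$$k(s,s')=\frac{1+z\cdot z'}{\sqrt{1+z\cdot z}\,\sqrt{1+z'\cdot z'}}.$$
For $s,s'\in[0,1]$, the points $z,z'$ have length at most $R+1$. By Cauchy–Schwarz,
$$1-k^2\ge\frac{|z-z'|^2}{(1+|z|^2)(1+|z'|^2)}\ge\frac{h^2}{(1+(R+1)^2)^2}.$$
On $\Omega_{1/(2R)}^2$, both radicands have real part at least $3/4$. So $k$ is holomorphic there and is bounded in terms of $R$. By Cauchy's estimates, it is Lipschitz on $\Omega_{1/(4R)}^2$ with a constant that depends only on $R$. Hence $|k|\le1$ on $\Omega_b^2$ for some $b=b(h,R)>0$. The series $\sum_ma_mk^m$ converges uniformly on this set and is the required extension.

**High dimension.** By the two-constants theorem (Ransford, 1995, Section 4.3), $\Omega_b$ has an exponent $\theta>0$. We may take $\theta$ to be the harmonic measure of $J$ at 0 in $\operatorname{int}(\Omega_b)\setminus J$, which depends only on $b$ and $\eta$. Set $\tau=(\gamma/16)^{1/\theta}$. Lemma 12 gives $d/2-3\le\tau^{-2}/2$. So there are no conflicts when $d>d_1:=\tau^{-2}+6$.

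**Low dimension.** Suppose $d\le d_1$ and a conflict exists. Then $r\ge\|v\|_p\ge\delta/(2\sqrt d)$. In any chain, the triangle inequality gives $\|x_i-x_j\|_p\ge2\eta r$ for $i\neq j$, and therefore $|x_i-x_j|\ge\eta\delta/d$. These points lie in $B_2(0,R)$, so the chain has length at most $(1+2Rd_1/(\eta\delta))^{d_1}$.

This bound and $\tau$ are independent of $d$, $p$ and $r$. Lemma 11 completes the proof. ∎

### C.2 Proof of Theorem 7, part 2

Again take $X=B_2(0,R)$. Suppose $(x,x')$ is a conflict for some $f$ with $\|f\|\le1$, and put
$$g(s)=f\Big(\frac{x+x'}2+s\,\frac{x'-x}2\Big).$$
Then $g(1)\ge\gamma/2$, and $|g|\le\tau$ on $[-\eta,\eta]$. The map (1) is entire on $\mathbb C^d$, with $\|\phi_t(z)\|=e^{2t|\operatorname{Im}z|^2}$. So $g$ is entire and $|g(s)|\le e^{2tR^2|s|^2}$.

For $D\ge e$, apply Hadamard's three circles theorem to $g(\frac\eta2(\omega+\omega^{-1}))$ on the annulus $1\le|\omega|\le2D/\eta$. The inner circle maps to $[-\eta,\eta]$, and the outer circle maps into $\{|s|\le2D\}$. The point $s=1$ has a preimage in $[1,2/\eta]$. Hence
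$$|g(1)|\le\tau^\theta e^{8tR^2D^2},\qquad\text{where}\quad\frac1\theta=1+\frac{\log(2/\eta)}{\log D}.$$
Choosing $\tau=(3\rho\,e^{8tR^2D^2})^{-1/\theta}$ gives $|g(1)|\le\gamma/3$, a contradiction. So there are no conflicts, and Lemma 11 gives $U=2\tau^{-2}$. With $D=e+(\log\rho)^{1/4}$, this is $\rho^{2+o(1)}$. ∎

### C.3 Proof of Corollary 8

We may assume $n\ge2U$. Fix a deterministic rule for choosing $z$ in Algorithm 1. For every sequence of at most $U$ sample indices, with repetitions allowed, run the updates of Algorithm 1 on the whole sequence. This gives at most $(n+1)^U$ classifiers. Return one with the least empirical robust loss at radius $(1-\eta)r$.

Fix $f^*$ with $\|f^*\|\le1$. Among the examples that $f^*$ fits, repeatedly choose one that causes an update. By Lemma 11 this process stops within $U$ steps, and the resulting classifier is robustly correct on all these examples. So the least empirical loss is at most the fraction of examples that $f^*$ does not fit.

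For a fixed index sequence, the classifier is independent of the examples outside that sequence, and there are at least $n-U$ of these. By Hoeffding's inequality and a union bound, the expected maximum, over all sequences, of the true loss minus the empirical loss is $O\big(U/n+\sqrt{U\log(n+1)/n}\big)$. Take expectations, and then take the infimum over $f^*$. ∎
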